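# A Short Proof of the Bayes Optimality Conditions for the Generalized Partial Credit Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Test items with more than two ordered scores are commonly described by the generalized partial credit model (GPCM). Bürkner, Schwabe, and Holling (2018) showed that the most informative GPCM item for a known ability is a dichotomous limiting item. Their main theorem gives necessary conditions for this item to stay optimal when the ability is uncertain, and its proof combines an equivalence theorem with the Hessian matrix of the Fisher information. This paper gives a proof that uses neither. Spreading the item difficulty uniformly over an interval turns the asymptotic variance into a weighted mean of the original variance and a constant. The conditions for both Bayesian criteria can be read off from this identity. The proof covers any number of categories, any discrimination vector, and any weight distribution, symmetric or not.

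*Key words:* optimal test design; Bayesian design; partial credit model; Rasch model; uniform test.

## 1. Introduction

In item response theory, the precision of an ability estimate depends on how well the items suit the person tested. A test constructor must therefore decide whether to aim all items at one ability or to spread them over a range. Bayesian optimal design makes this question precise by averaging a measure of precision over a weight distribution of abilities (Chaloner & Larntz, 1989; Firth & Hinde, 1997).

For logistic models with known slope, Bayes optimality of one-point designs was studied by Chaloner (1993) and, in the setting of the Rasch model, by Graßhoff, Holling, and Schwabe (2012). Bürkner et al. (2018) turned to the generalized partial credit model (GPCM; Muraki, 1992). Their Theorem 1 identifies the locally optimal item as a direct consequence of Popoviciu's inequality. Their Theorem 2, the main subject here, carries the necessary conditions of Graßhoff et al. over to the GPCM. Its proof first replaces optimality by a bound on a sensitivity function, using an equivalence theorem. It then computes all first and second derivatives of the information with respect to the thresholds, evaluates them at a boundary point of the design region, and passes them through the integral.

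The proof below compares the one-point design directly with a test whose difficulties are uniformly distributed. Uniform tests are classical, and a closed form for their standard error in the Rasch model appears in Wright and Stone (1979; see also Pedler, 1993). Comparison with spread-out designs has also been used to show that wide weight distributions require many support points (Braess & Dette, 2007). The contribution here is the observation that narrow uniform tests yield both conditions at once, with their exact constants.

Section 2 sets up the model and Section 3 recalls the locally optimal item. Section 4 states the main theorem and the identity behind it. Examples and a discussion follow in Sections 5 and 6, and the Appendix contains the proofs. No result from the literature is assumed.

## 2. The Model

An item has categories $0,\dots,J$, thresholds $\boldsymbol\tau\in\mathbb R^J$, and positive discriminations $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_J)$. The vector $\boldsymbol\alpha$ is arbitrary but fixed throughout. Put
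$$
A_j:=\sum_{s=1}^j\alpha_s,\qquad B_j:=\sum_{s=1}^j\alpha_s\tau_s,\qquad A:=A_J,
$$
with $A_0=B_0=0$. A person of ability $\theta$ obtains the score $Y=j$ with probability
$$
\pi_j(\theta,\boldsymbol\tau)=\frac{\exp(A_j\theta-B_j)}{\sum_{k=0}^J\exp(A_k\theta-B_k)}. \tag{1}
$$
Write $m(\theta):=\sum_jA_j\pi_j$. The derivative of $\log\pi_j$ in $\theta$ is $A_j-m(\theta)$, so the Fisher information is
$$
M(\theta,\boldsymbol\tau)=\operatorname{Var}(A_Y)=m'(\theta). \tag{2}
$$

The thresholds can be chosen to give $B_1,\dots,B_J$ any real values. In particular, for $b\in\mathbb R$ and $\delta>0$ there is an item whose numerators in (1) are
$$
1,\qquad \delta e^{A_j(\theta-b)}\quad(0<j<J),\qquad e^{A(\theta-b)}. \tag{3}
$$
Letting $\delta\to0$ gives the *dichotomous item of difficulty $b$*. With $F(x):=e^x/(1+e^x)$, this item has $\pi_J=1-\pi_0=F(A(\theta-b))$ and information
$$
A^2\pi_0\pi_J=A^2F'(A(\theta-b)),\qquad\text{where } F'(x)=\frac1{2+2\cosh x}. \tag{4}
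$$

As in Bürkner et al. (2018), items are allowed to degenerate to two categories in this way, and designs are approximate designs (Kiefer, 1974). Thus a design $\xi$ is a probability measure on items, and $M(\theta,\xi)$ is the average item information under $\xi$. Proposition 1 will show that the main theorem remains true if only finite tests with finite thresholds may compete.

## 3. Locally Optimal Designs

**Theorem 1** (Bürkner et al., 2018, Theorem 1). *As a function of the probability vector $(\pi_0,\dots,\pi_J)$, the information satisfies $M\le A^2/4$, with equality if and only if $\pi_0=\pi_J=1/2$.*

Hence the locally optimal item for an ability $\theta_0$ is the dichotomous item of difficulty $\theta_0$. We denote this item, and the one-point design on it, by $\boldsymbol\tau^*$. Its information is $A^2q(\theta)$, where
$$
q(\theta):=\pi_0(\theta,\boldsymbol\tau^*)\,\pi_J(\theta,\boldsymbol\tau^*)=F'(A(\theta-\theta_0)).
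$$

## 4. Bayesian Optimal Designs

Let $\Pi$ be a weight distribution for $\theta$, and let $\mathbb E$ denote expectation under $\Pi$. The criteria to be maximized are
$$
\psi_0(\xi):=\mathbb E[\log M(\theta,\xi)],\qquad \psi_{-1}(\xi):=-\mathbb E[M(\theta,\xi)^{-1}].
$$
A design is *Bayes optimal* if its criterion value is finite and no design has a larger one. For $\psi_{-1}$, finiteness is implicit in Bürkner et al. (2018), whose sensitivity function has $\mathbb E[M^{-1}]$ as its denominator. For $\psi_0$, finiteness can be dropped by comparing two designs through the expected logarithm of their information ratio. The proof uses only this comparison.

**Theorem 2.** *Let $\Pi$ be any probability distribution on $\mathbb R$, and let $\theta_0\in\mathbb R$.*

*(a) If $\boldsymbol\tau^*$ is Bayes optimal for $\psi_0$, then $\mathbb E[q]\ge 1/6$.*

*(b) If $\boldsymbol\tau^*$ is Bayes optimal for $\psi_{-1}$, then $\mathbb E[1/q]\le 6$.*

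Theorem 2 of Bürkner et al. (2018) is the case in which $\Pi$ is symmetric around $\theta_0$.

The proof needs one family of competitors. For $t>0$, let $\xi_t$ be the design of dichotomous items whose difficulty is uniformly distributed on $[\theta_0-t/A,\ \theta_0+t/A]$.

**Lemma 1.** *For all $\theta\in\mathbb R$ and $t>0$,*
$$
\frac{A^2}{M(\theta,\xi_t)}=w_t\,\frac1{q(\theta)}+(1-w_t)\,\kappa_t, \tag{5}
$$
*where*
$$
w_t:=\frac t{\sinh t}\in(0,1),\qquad \kappa_t:=\frac{2t(\cosh t-1)}{\sinh t-t}>0.
$$
*Moreover, $\kappa_t\to6$ as $t\to0$.*

In units of $A^{-2}$, the asymptotic variance under $\boldsymbol\tau^*$ is $1/q$. Lemma 1 says that spreading the difficulties slightly pulls this variance toward a constant close to $6$, by the same fraction at every ability. If the average variance exceeds $6$, spreading therefore lowers it. This is part (b), and part (a) follows in the same way from $\log y\le y-1$.

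The next statement is a supplement and is not needed for Theorem 2.

**Proposition 1.** *If $\mathbb E[q]<1/6$, then some test of finitely many equally weighted items, all with finite thresholds, is strictly better than $\boldsymbol\tau^*$ for $\psi_0$. The same holds for $\psi_{-1}$ if $6<\mathbb E[1/q]<\infty$.*

## 5. Examples

In all examples $\theta_0=0$.

*Example 1* (Normal distribution): For a centered normal weight with standard deviation $s$, equation (4) gives $\mathbb E[1/q]=2+2\exp(A^2s^2/2)$. Condition (b) becomes $As\le\sqrt{2\log2}\approx1.177$, in agreement with Bürkner et al. (2018). Lemma 1 also measures the gain when the condition fails. For $s=1$ and $\boldsymbol\alpha=(1,1)$, the average asymptotic variance is about $4.19$ under $\boldsymbol\tau^*$ and about $2.61$ under $\xi_3$.

*Example 2* (Logistic distribution): This family, treated for the Rasch model by Graßhoff et al. (2012), shows that the constant $1/6$ is best possible for every $J$ and $\boldsymbol\alpha$. Take the scale $1/A$, so that $\Pi$ has density $Aq(\theta)$. For every item, $m$ increases from $0$ to $A$. By (2), every design thus satisfies $\int M(\theta,\xi)\,\mathrm d\theta=A$, and
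$$
\mathbb E\left[\log\frac{M(\theta,\xi)}{A^2q(\theta)}\right]\le\mathbb E\left[\frac{M(\theta,\xi)}{A^2q(\theta)}\right]-1=\frac1A\int M(\theta,\xi)\,\mathrm d\theta-1=0.
$$
So $\boldsymbol\tau^*$ is Bayes optimal for $\psi_0$. Since $F(A\theta)$ is uniform on $(0,1)$, we have $\mathbb E[q]=\int_0^1p(1-p)\,\mathrm dp=1/6$.

*Example 3* (Bimodal distribution): The proof in Bürkner et al. (2018) refers to their Lemma 1, which asserts that $\boldsymbol\tau^*$ is the best one-point design under every symmetric weight. This assertion fails without further assumptions. Let $\boldsymbol\alpha=(1,1)$ and $\theta=\log3$. The item $\boldsymbol\tau=(0,0)$ has probabilities $(1,3,9)/13$ and information $66/169>0.39$. The item $\boldsymbol\tau^*$ has probabilities $(1,0,9)/10$ and information $0.36$. Both information values are the same at $\theta=-\log3$. By continuity, $(0,0)$ beats $\boldsymbol\tau^*$ under both criteria whenever $\Pi$ is supported close enough to $\pm\log3$. Theorem 2 is unaffected, since the proof given here does not use that lemma.

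## 6. Discussion

Both necessary conditions follow from integrating $F'$ over an interval. The sensitivity function argument can itself be shortened, by restricting it to dichotomous items from the start and using $F'''=F'(1-6F')$. Even in that form it needs the necessity part of the equivalence theorem, which differentiates the criterion in the design, and then two differentiations of the sensitivity function under the integral sign.

None of these steps occurs here. Identity (5) is exact, and its coefficients do not depend on $\theta$. No limit is interchanged with an expectation, so no regularity conditions on $\Pi$ arise. The only limit taken is that of the numbers $\kappa_t$. When a condition fails, the argument also supplies a better design.

The conditions are necessary only. This paper does not address their sufficiency beyond Example 2, nor the further results of Bürkner et al. (2018) on scale families and variable discrimination.

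## 7. Appendix

**Proof** *(Theorem 1).* This is the standard argument for Popoviciu's inequality. The mean minimizes the mean squared deviation, and $0\le A_j\le A$, so
$$
M=\operatorname{Var}(A_Y)\le\sum_{j=0}^J\pi_j\left(A_j-\frac A2\right)^2\le\frac{A^2}4 .
$$
The second inequality is an equality exactly when $\pi_0+\pi_J=1$. The first is an equality exactly when $m=A/2$. Together these mean $\pi_0=\pi_J=1/2$. $\Box$

**Proof** *(Lemma 1).* Put $x:=A(\theta-\theta_0)$. By (4),
$$
\frac{2t}{A^2}M(\theta,\xi_t)=\int_{-t}^tF'(x-u)\,\mathrm du=\frac{e^{x+t}}{1+e^{x+t}}-\frac{e^{x-t}}{1+e^{x-t}}=\frac{\sinh t}{\cosh x+\cosh t}.
$$
Taking reciprocals and substituting $2\cosh x=1/q-2$ gives
$$
\frac{A^2}{M(\theta,\xi_t)}=\frac t{\sinh t}\left(\frac1q+2(\cosh t-1)\right),
$$
which is (5). The stated ranges of $w_t$ and $\kappa_t$ follow from $\sinh t>t$. Finally, the numerator of $\kappa_t$ is $t^3+O(t^5)$ and its denominator is $t^3/6+O(t^5)$. $\Box$

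**Proof** *(Theorem 2).* (a) Multiplying (5) by $q$ gives
$$
\frac{M(\theta,\boldsymbol\tau^*)}{M(\theta,\xi_t)}=w_t+(1-w_t)\kappa_tq .
$$
The logarithm of this ratio is bounded, because $0<q\le1/4$. Optimality and $\log y\le y-1$ give
$$
0\le\mathbb E\big[\log\big(w_t+(1-w_t)\kappa_tq\big)\big]\le(1-w_t)\big(\kappa_t\,\mathbb E[q]-1\big).
$$
Hence $\mathbb E[q]\ge1/\kappa_t$ for every $t>0$. Let $t\to0$.

(b) Optimality and (5) give
$$
\mathbb E[1/q]\le w_t\,\mathbb E[1/q]+(1-w_t)\kappa_t,
$$
with $\mathbb E[1/q]$ finite. Hence $\mathbb E[1/q]\le\kappa_t$ for every $t>0$. Let $t\to0$. $\Box$

**Proof** *(Proposition 1).* By the preceding proof, we can fix $t$ so that $\xi_t$ is strictly better than $\boldsymbol\tau^*$ for the criterion in question. Cut the difficulty interval of $\xi_t$ into $N$ equal cells. For each cell, take the item (3) with $\delta=1/N$ and with $b$ the midpoint of the cell. Let $\eta_N$ give equal weight to these $N$ items.

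Since $e^{A_jy}\le1+e^{Ay}$ for all real $y$, the terms in (3) sum to at most $(1+J/N)(1+e^{A(\theta-b)})$. The information of such an item is therefore
$$
\sum_{j<k}(A_k-A_j)^2\pi_j\pi_k\ \ge\ A^2\pi_0\pi_J\ \ge\ (1+J/N)^{-2}A^2F'(A(\theta-b)).
$$
Every $b'$ in the cell satisfies $A|b-b'|\le t/N$. As $|(\log F')'|=|1-2F|\le1$, it follows that $F'(A(\theta-b))\ge e^{-t/N}F'(A(\theta-b'))$. Averaging over $b'$ and over the cells gives, for all $\theta$,
$$
M(\theta,\eta_N)\ge c_N\,M(\theta,\xi_t),\qquad c_N:=e^{-t/N}(1+J/N)^{-2}.
$$
Replacing $\xi_t$ by $\eta_N$ thus costs at most $-\log c_N$ in $\psi_0$, and multiplies the average variance by at most $1/c_N$. Since $c_N\to1$, the strict improvement over $\boldsymbol\tau^*$ persists for large $N$. $\Box$
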